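\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Existence and Dimension of Equilibrium Sets for Generalized Nash Games with Non-ordered Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Players who share a constraint can obstruct one another, and this often produces many equilibria. For non-ordered preferences, the known variational results guarantee one equilibrium, and they need the preferred sets to have interior points in the ambient space. In this work, we construct a weighted normal operator which needs openness only relative to the choice sets. It gives a single existence theorem for jointly convex games and games with moving constraints on possibly unbounded sets, which contains both existence theorems of Sultana and Valecha for these games. Furthermore, we bound the dimension of the equilibrium set from below, without smoothness or genericity assumptions. In particular, a coercive jointly convex game has a feasible profile that satiates every player, or else a continuum of equilibria. For compact jointly convex games, the existence theorem extends to countably many players, but it fails for uncountably many players and for infinite-dimensional strategies. As an application, we show that $r$ unsatiated players competing for one resource have an equilibrium set of dimension at least $r-1$, which is sharp.
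\end{abstract}

\section{Introduction}
In a generalized Nash equilibrium problem (GNEP), the choices of the rivals affect both what a player wants and what he is allowed to do. Let $\Lambda=\{1,\dots,N\}$ be the set of players. Player $i$ selects $x_i$ in a convex choice set $X_i\subseteq\R^{n_i}$, and a profile is written $x=(x_{-i},x_i)\in\R^n$. At $x$, he has a set $K_i(x)$ of feasible strategies and a set $P_i(x)$ of strategies that he strictly prefers to $x_i$. The profile is an equilibrium if
\begin{equation}\label{eq}
x_i\in K_i(x)\quad\text{and}\quad P_i(x)\cap K_i(x)=\emptyset\qquad\text{for all }i\in\Lambda .
\end{equation}
A utility function $u_i$ gives $P_i(x)=\{z\in X_i\mid u_i(x_{-i},z)>u_i(x)\}$, but in general the preferences may be non-ordered, that is, neither complete nor transitive \cite{gale,shafer}. The game is jointly convex \cite{rosen} if
\begin{equation}\label{joint}
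K_i(x)=\{z\in X_i\mid (x_{-i},z)\in\mathcal X\}
\end{equation}
for a closed convex set $\mathcal X$. The maps (\ref{joint}) need not be lower semi-continuous \cite[Example 3.6]{calderon}, so the theorem of Shafer-Sonnenschein \cite{shafer} does not cover these games.

Variational inequalities (VI) avoid this difficulty. They were applied to jointly convex games by Facchinei-Fischer-Piccialli \cite{facc} for differentiable payoffs, and by Aussel-Dutta \cite{aussel} and Bueno-Calder\'on-Cotrina \cite{bueno} under quasi-concavity assumptions. Calder\'on-Cotrina \cite{calderon} treated pseudo-continuous payoffs and unbounded sets. For non-ordered preferences, Bueno-Cotrina-Garc\'ia \cite{ordinal} obtained an equilibrium on compact sets through a quasi-variational inequality (QVI). The work closest to ours is that of Sultana-Valecha \cite{SV}. They proved existence on unbounded sets for jointly convex games \cite[Theorem 3.2]{SV} and for closed lower semi-continuous constraint maps \cite[Theorem 3.4]{SV}. They later studied constraint maps of the second kind in Banach spaces, under mid-point continuity of preferences \cite{SV2}.

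These results leave two questions. The first concerns openness. The proofs in \cite{ordinal,SV} need $P_i(x)$ to be open in $\R^{n_i}$, and in \cite{SV2} a non-empty preferred set must have an interior point in the ambient space. A continuous preference on an orthant or a simplex, however, has preferred sets that are open only relative to $X_i$. The second question concerns the size of the equilibrium set. Rosen \cite{rosen} found a normalized equilibrium of a concave game for each vector of positive weights. Dorsch-Jongen-Shikhman \cite{dorsch} showed that, for generic smooth data, the Fritz John points with their multipliers form a Lipschitz manifold of dimension $(N-1)m$, where $m$ is the number of active shared constraints. We are not aware of a general lower bound for the dimension of the equilibrium set without smoothness or genericity.

In this work, we address both questions. Our main result, Theorem \ref{main}, concerns games whose shared constraint set may move with the profile. It proves existence for relatively open preferred sets under a coercivity condition on one sphere, and it contains \cite[Theorems 3.2 and 3.4]{SV}. It also shows that the equilibrium set has dimension at least $k$ whenever the coalitions that can improve jointly form a $(k-2)$-connected complex at each limit of equilibria. The theorem needs a constraint qualification, which is automatic in the settings of \cite{SV}. We show that without it the natural common generalization of the theorems of Rosen and Shafer-Sonnenschein is false. We then treat infinitely many players. Finally, we apply the dimension bound to the sharing of a resource, where it is attained.

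\section{Preliminaries}
We write $\co$, $\cl$, $\aff$ and $\ri$ for convex hull, closure, affine hull and relative interior, and $B(0,\rho)$, $\bar B(0,\rho)$ for open and closed Euclidean balls. Lower semi-continuous is abbreviated to l.s.c. We use Michael's theorem \cite[Theorem 3.1$'''$]{michael} in the following form: an l.s.c. map from a metric space to $\R^n$ with non-empty convex values, not necessarily closed, has a continuous selection.

Dimension means covering dimension. Thus a compact metric space has dimension at most $d$ if every open cover has a finite open refinement in which no point lies in more than $d+1$ sets. A compact metric space of dimension at least one contains a \emph{continuum}, by which we mean a compact connected set with more than one point \cite[Section 1.4]{engelking}. For $m\ge-1$, a space is \emph{$m$-connected} if it is non-empty and every continuous map into it from a sphere $S^j$, $0\le j\le m$, extends to the ball.

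Let $M$ be a metric space, $Y\subseteq\R^p$ a non-empty convex set and $\pi:M\to Y$ a continuous map. In the applications, $\pi(x)=x_i$. We call $P:M\rightrightarrows Y$ \emph{regular} if it is l.s.c., its values are open relative to $Y$, and $\pi(x)\notin\co P(x)$ for all $x\in M$. With $L=\operatorname{span}(Y-Y)$, define
\begin{align}
Q(x)&=\{\pi(x)+t(z-\pi(x))\mid z\in\co P(x),\ 0<t\le1\},\label{Q}\\
\mathcal N(x)&=\{g\in L\mid\langle g,z-\pi(x)\rangle\le0\ \text{for all }z\in P(x)\}.\notag
\end{align}
The map $Q$ is the augmented preference of Gale and Mas-Colell \cite{gale}. Clearly $P(x)\subseteq Q(x)$, and the inequality defining $\mathcal N(x)$ holds for all $z\in Q(x)$. For regular $P$, we have $\pi(x)\notin Q(x)$.

\begin{proposition}\label{aug}
Suppose $P$ is regular. Then $Q$ is l.s.c. with convex values, and for any $z\in Q(x)$:
\begin{itemize}
\item[(a)] if $w\in Y$, then $(1-s)z+sw\in Q(x)$ for all small $s>0$;
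\item[(b)] if $z\in\ri Y$, $x^k\to x$ in $M$ and $z^k\to z$ in $Y$, then $z^k\in Q(x^k)$ for all large $k$.
\end{itemize}
\end{proposition}
\begin{proof}
The elements of $Q(x)$ are the convex combinations $z=t_0\pi(x)+\sum_{l=1}^m t_lz_l$ with $m\ge1$, $z_l\in P(x)$ and $t_1>0$. This gives convexity and lower semi-continuity.

(a) The point $z_1'=((1-s)t_1z_1+sw)/((1-s)t_1+s)$ lies in $Y$ and tends to $z_1$ as $s\to0$. Hence it lies in $P(x)$ for small $s$. Now $(1-s)z+sw$ is a convex combination of $\pi(x),z_1',z_2,\dots,z_m$ with positive weight on $z_1'$.

(b) We have $L\neq\{0\}$ because $z\ne\pi(x)$. If the claim fails, separation in $\aff Y$ gives, along a subsequence, unit vectors $g^k\in L$ with $\langle g^k,v-z^k\rangle\le0$ for all $v\in Q(x^k)$. Let $g$ be a cluster point. Since $Q$ is l.s.c., $\langle g,v-z\rangle\le0$ for all $v\in Q(x)$. By (a), this holds for all $v\in Y$, which is impossible for $z\in\ri Y$ and $g\in L\setminus\{0\}$.
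\end{proof}

In \cite{aussel,bueno,ordinal,SV}, normal vectors are scaled to unit length. We scale them by the largest loss that the player can suffer. This is similar in spirit to the dividends used for economies with satiation \cite{mascolell}. Fix $\eta\in(0,1]$, a point $o\in\ri Y$, and a bounded set $Z\subseteq Y$ which contains $\pi(M)$ and a neighbourhood of $o$ in $\aff Y$. For $x\in M$ and $t\in[0,1]$, put
\begin{align}
\sigma(x,g)&=\sup_{w\in Z}\langle g,w-\pi(x)\rangle,\qquad \beta(x,g)=\eta\langle g,\pi(x)-o\rangle,\notag\\
A(x,t)&=\big\{g\in\mathcal N(x)\mid\max\{\sigma(x,g)-t,\ \beta(x,g)-1\}=0\big\},\notag\\
T(x,t)&=\co A(x,t).\label{T}
\end{align}
If $L=\{0\}$, then $P$ has empty values, and we put $T(x,t)=\{0\}$ instead.

\begin{proposition}\label{op}
Suppose $P$ is regular. Then:
\begin{itemize}
\item[(a)] $T$ has non-empty convex values, bounded range and closed graph, and $T(x,t)\subseteq\mathcal N(x)$;
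\item[(b)] $\langle g,w-\pi(x)\rangle\le t$ for all $g\in T(x,t)$ and $w\in Z$;
\item[(c)] if $t>0$, $g\in T(x,t)$ and $\langle g,z-\pi(x)\rangle\ge0$ for some $z\in Q(x)$, then
\[
\langle g,y-\pi(x)\rangle\le-1\qquad\text{for all }y\in\eta o+(1-\eta)Y .
\]
\end{itemize}
\end{proposition}
\begin{proof}
We may assume $L\ne\{0\}$.

(a) By the choice of $Z$, there is $\delta>0$ such that
\begin{equation}\label{bound}
\sigma(x,g)+\beta(x,g)/\eta=\sup_{w\in Z}\langle g,w-o\rangle\ge\delta\|g\|\qquad\text{for all }g\in L .
\end{equation}
Hence $\|g\|\le(1+1/\eta)/\delta$ on $A(x,t)$. As in \cite[Proposition 2.1]{SV}, the convex cone $\mathcal N(x)$ contains a non-zero vector by separation in $\aff Y$, and $\mathcal N$ has closed graph because $P$ is l.s.c. Since $\sigma$ and $\beta$ are continuous, $A$ has closed graph. By boundedness and Carath\'eodory's theorem, so does $T$.

We have $0\in A(x,0)$. For $t>0$, the maximum in the definition of $A(x,t)$ is negative at $g=0$. By (\ref{bound}), it tends to $+\infty$ along any ray of $\mathcal N(x)$, so it vanishes somewhere on that ray.

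(b) The inequality holds on $A(x,t)$, hence on its convex hull.

(c) Write $g=\sum_l\alpha_lh_l$ with $h_l\in A(x,t)$, $\alpha_l>0$ and $\sum_l\alpha_l=1$. The numbers $\langle h_l,z-\pi(x)\rangle$ are non-positive, so all of them vanish. Proposition \ref{aug}(a) then gives $\langle h_l,w-\pi(x)\rangle\le0$ for all $w\in Y$. Thus $\sigma(x,h_l)\le0<t$, which forces $\beta(x,h_l)=1$. For $y=\eta o+(1-\eta)w$ with $w\in Y$, we obtain
\[
\langle h_l,y-\pi(x)\rangle=-1+(1-\eta)\langle h_l,w-\pi(x)\rangle\le-1 .
\]
Averaging over $l$ proves the claim.
\end{proof}

Let $\Delta=\{\mu\in\R^N_+\mid\sum_i\mu_i=1\}$. A \emph{complex} is a family $\Sigma$ of subsets of $\Lambda$ which is closed under taking subsets. Its realization is $|\Sigma|=\{\mu\in\Delta\mid\supp\mu\in\Sigma\}$. The next result uses the known method of building selections over the skeleta of nerves; see Uspenskij \cite{uspenskij} and Gutev \cite{gutev}. We give the proof because we need one compact set that serves for all subspaces.

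\begin{proposition}\label{sel}
Let $M$ be a compact metric space and $d\ge0$ an integer. For each $x\in M$, let $\Sigma(x)$ be a complex with $(d-1)$-connected realization, and suppose that $\Sigma(x)\subseteq\Sigma(x')$ for all $x'$ near $x$. Then there is a compact set
\[
H\subseteq\{(x,\mu)\in M\times\Delta\mid\mu\in|\Sigma(x)|\}
\]
such that every compact $M'\subseteq M$ of dimension at most $d$ admits a continuous map $M'\to\Delta$ with graph in $H$.
\end{proposition}
\begin{proof}
Call a finite family of non-empty closed subsets of $M$ admissible if their interiors cover $M$. Its nerve has a simplex $\tau$ for each subfamily with non-empty intersection $M_\tau$. For $j=0,\dots,d$, we construct an admissible family $\mathcal A$ and a continuous map $f$ from the $j$-skeleton of its nerve to $\Delta$ such that
\begin{equation}\label{nerve}
f(\tau)\subseteq|\Sigma(x)|\qquad\text{whenever }\dim\tau\le j\text{ and }x\in M_\tau .
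\end{equation}
For $j=0$, take an admissible family of closed balls such that $\Sigma(p)\subseteq\Sigma(x)$ for every $x$ in the ball with centre $p$. Send that ball to any point of $|\Sigma(p)|$.

Suppose $\mathcal A$ and $f$ are given for some $j<d$. Each $p\in M$ has an open neighbourhood $O_p$ on which $\Sigma(\cdot)\supseteq\Sigma(p)$ and which misses every member of $\mathcal A$ not containing $p$. By Lebesgue's lemma, there is an admissible family $\mathcal B$ such that, for each simplex $\tau$ of its nerve, all members of $\tau$ lie in a single set $O_{p(\tau)}$.

For $B\in\mathcal B$, choose $\theta(B)\in\mathcal A$ meeting $B$. If $B$ is a vertex of $\tau$, then $\theta(B)$ meets $O_{p(\tau)}$ and therefore contains $p(\tau)$. Hence $\theta$ is a simplicial map, and $f\circ\theta$ sends each face of $\tau$ of dimension at most $j$ into $|\Sigma(p(\tau))|$. Since $j\le d-1$, we can extend $f\circ\theta$ over each $(j+1)$-simplex $\tau$ with values in $|\Sigma(p(\tau))|$. As $M_\tau\subseteq O_{p(\tau)}$ for every $\tau$, the extension satisfies (\ref{nerve}) for $\mathcal B$ and $j+1$.

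Now take $\mathcal A$ and $f$ for $j=d$, and let $H$ be the union of the sets $M_\tau\times f(\tau)$ with $\dim\tau\le d$. Given $M'$, choose a finite relatively open cover $\mathcal V$ of $M'$ in which each $V$ lies in some $A_V\in\mathcal A$ and no point lies in more than $d+1$ sets. Let $(\psi_V)$ be a subordinate partition of unity. The point $\kappa(x)=\sum_V\psi_V(x)A_V$ of the nerve lies in a simplex $\tau$ with $\dim\tau\le d$ and $x\in M_\tau$. Thus $f\circ\kappa$ is the required map.
\end{proof}

\section{Generalized Nash Games with Relatively Open Non-ordered Preferences}
Let $X_i\subseteq\R^{n_i}$ be convex and $X=\prod_{i\in\Lambda}X_i$. Let $D\subseteq X$ be a closed convex subset of $\R^n$ and $C:D\rightrightarrows D$ a \emph{shared constraint map}. The feasible profiles and feasible deviations are
\[
F=\{x\in D\mid x\in C(x)\},\qquad K_i(x)=\{z\in X_i\mid(x_{-i},z)\in C(x)\}.
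\]
Preference maps $P_i:F\rightrightarrows X_i$ are needed only at feasible profiles. We denote by $E$ the set of $x\in F$ satisfying (\ref{eq}). A jointly convex game has $C(x)=D=\mathcal X$, and an abstract economy with constraint maps $K_i$ has $C(x)=\prod_iK_i(x)$. We use the following assumptions.
\begin{itemize}
\item[(H1)] $C$ is l.s.c. with convex values, and $F$ is closed.
\item[(H2)] Each $P_i$ is l.s.c., its values are open relative to $X_i$, and $x_i\notin\co P_i(x)$ for all $x\in F$.
\item[(H3)] $C(x)\cap\ri X\ne\emptyset$ for all $x\in F$.
\item[(H4)] There is $\rho>0$ such that $D_\rho=D\cap\bar B(0,\rho)$ is non-empty and $C(x)$ meets $B(0,\rho)$ for all $x\in D_\rho$. Moreover, for each $x\in F$ with $\|x\|=\rho$, there is $z\in C(x)\cap B(0,\rho)$ with $z_i\in\cl\co(P_i(x)\cup\{x_i\})$ for all $i$.
\end{itemize}

\begin{remark}\label{auto}
Condition (H3) is automatic when $X_i=\R^{n_i}$ for all $i$. It is also automatic in a jointly convex game whose choice sets are the projections of $\mathcal X$, since a linear map sends $\ri\mathcal X$ onto the relative interior of the image of $\mathcal X$. Condition (H4) is automatic when $D$ is non-empty and bounded and $C$ has non-empty values.
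\end{remark}

\subsection{Weighted Normal Operators and Quasi-variational Inequalities}
Under (H2), the convex hull of the unit normals no longer gives a valid reformulation.

\begin{example}
Player 1 chooses $(a,b)\in[0,1]^2$ and maximizes $b$. Player 2 chooses $c\in[0,1]$ and maximizes $c$. They share the constraint $a+c\le1$. At $x=((0,\frac12),1)$, we have $P_1(x)=[0,1]\times(\frac12,1]$ and $P_2(x)=\emptyset$. The vectors $g_1=(-1,0)$ and $g_2=-1$ are unit normals to these sets, and $\langle g,y-x\rangle=1-a-c\ge0$ for every feasible $y=((a,b),c)$. Thus $x$ solves the VI of \cite{SV}, although player 1 can increase $b$.
\end{example}

Assume (H1)--(H4). Put $F_\rho=F\cap\bar B(0,\rho)$, and fix $o\in\ri X$ with $\|o\|<\rho+1$. Let $Q_i$ be the map (\ref{Q}) associated with $P_i$ and $\pi(x)=x_i$.

\begin{definition}
The \emph{complex of improving coalitions} at $x\in F$ is
\[
\Sigma(x)=\{S\subseteq\Lambda\mid\text{some }y\in C(x)\text{ has }y_i\in Q_i(x)\text{ for all }i\in S\}.
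\]
\end{definition}
Thus $S\in\Sigma(x)$ if all members of $S$ can move at once in directions that they prefer at $x$, provided that the other players make way.

\begin{lemma}\label{unif}
Suppose (H1)--(H4) hold. Then:
\begin{itemize}
\item[(a)] there is $\eta\in(0,1)$ such that $C(x)$ meets $(\eta o+(1-\eta)X)\cap B(0,\rho+1)$ for every $x\in F_\rho$;
\item[(b)] for each $x\in F$, we have $\Sigma(x)\subseteq\Sigma(x')$ for all $x'\in F$ near $x$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The sets $G_\eta=(\eta o+(1-\eta)\ri X)\cap B(0,\rho+1)$ are open in $\aff X$. As $\eta\downarrow0$, they increase to $\ri X\cap B(0,\rho+1)$. For $x\in F_\rho$, the set $C(x)$ meets this union, because it contains a segment from $x$ to a point of $\ri X$. The sets $\{x\in F_\rho\mid C(x)\cap G_\eta\ne\emptyset\}$ therefore form an increasing open cover of the compact set $F_\rho$. One of them equals $F_\rho$.

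(b) Let $S\in\Sigma(x)$, with $y$ as in the definition. Move $y$ slightly towards a point of $C(x)\cap\ri X$. By Proposition \ref{aug}(a), we may thus assume $y\in\ri X$. If $x^k\to x$ in $F$, there are $y^k\in C(x^k)$ tending to $y$. Proposition \ref{aug}(b) gives $S\in\Sigma(x^k)$ for large $k$. Since there are finitely many coalitions, the claim follows.
\end{proof}

Fix $\eta$ as in Lemma \ref{unif}(a). Let $T_i$ be the operator (\ref{T}) for $P_i$ with $M=F_\rho$, $Y=X_i$, the point $o_i$ and the set $Z_i=X_i\cap B(0,\rho+1)$. For $\lambda\in\Delta$, put $\mathcal T(x,\lambda)=\prod_iT_i(x,\lambda_i)$. The vector $\lambda$ plays the part of Rosen's weights \cite{rosen}. Let $\mathcal S$ be the set of pairs $(x,\lambda)\in F_\rho\times\Delta$ which solve the following QVI:
\begin{equation}\label{QVI}
\text{some }g\in\mathcal T(x,\lambda)\text{ satisfies }\langle g,y-x\rangle\ge0\text{ for all }y\in C(x).
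\end{equation}
The set $\mathcal S$ is compact, by Proposition \ref{op}(a) and the lower semi-continuity of $C$. We first relate it to the equilibria.

\begin{theorem}\label{reform}
Suppose (H1)--(H4) hold and $(x,\lambda)\in\mathcal S$. Then:
\begin{itemize}
\item[(a)] $x\in E$ if all $\lambda_i$ are positive;
\item[(b)] $\lambda\notin|\Sigma(x)|$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $g$ be as in (\ref{QVI}). We claim that
\begin{equation}\label{strict}
\langle g_i,z-x_i\rangle<0\qquad\text{whenever }\lambda_i>0\text{ and }z\in Q_i(x).
\end{equation}
Suppose this fails for $i$, and take a point $y\in C(x)$ given by Lemma \ref{unif}(a). Apply Proposition \ref{op}(c) to player $i$ and Proposition \ref{op}(b) to the others. We get
\[
\langle g,y-x\rangle\le-1+\sum_{j\ne i}\lambda_j=-\lambda_i<0,
\]
contrary to (\ref{QVI}).

(a) If $z\in P_i(x)\cap K_i(x)$, then (\ref{QVI}) with $y=(x_{-i},z)$ contradicts (\ref{strict}).

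(b) Suppose $y\in C(x)$ has $y_i\in Q_i(x)$ for all $i\in\supp\lambda$. Replacing $y$ by $x+t(y-x)$ with a small $t>0$, we may assume $\|y\|<\rho+1$. The term $\langle g_i,y_i-x_i\rangle$ is negative if $\lambda_i>0$, by (\ref{strict}). It is non-positive if $\lambda_i=0$, by Proposition \ref{op}(b). This contradicts (\ref{QVI}).
\end{proof}

Next, we solve the QVI with weights that may depend on the profile.

\begin{theorem}\label{solve}
Suppose (H1)--(H4) hold. For every continuous map $\lambda:F_\rho\to\Delta$, there is $x\in F_\rho$ with $(x,\lambda(x))\in\mathcal S$.
\end{theorem}
\begin{proof}
For $x\in D_\rho$, put $C_\rho(x)=C(x)\cap\bar B(0,\rho)$. This set is non-empty and convex, and $C(x)\cap B(0,\rho)$ is dense in it. Hence $C_\rho:D_\rho\rightrightarrows D_\rho$ is l.s.c. We first find $x\in F_\rho$ and $g\in\mathcal T(x,\lambda(x))$ with
\begin{equation}\label{trunc}
\langle g,y-x\rangle\ge0\qquad\text{for all }y\in C_\rho(x).
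\end{equation}
Suppose there is no such pair. On $F_\rho\times\R^n$, define
\[
\phi(x,y)=\max\{\langle g,y-x\rangle\mid g\in\mathcal T(x,\lambda(x))\}.
\]
This function is upper semi-continuous, and it is convex and continuous in $y$. By the minimax theorem on $\mathcal T(x,\lambda(x))\times\cl C_\rho(x)$, each $x\in F_\rho$ admits $y\in C_\rho(x)$ with $\phi(x,y)<0$. Therefore
\[
\Phi(x)=\begin{cases}\{y\in C_\rho(x)\mid\phi(x,y)<0\},&x\in F_\rho,\\ C_\rho(x),&x\in D_\rho\setminus F_\rho\end{cases}
\]
has non-empty convex values. Its graph is obtained from that of $C_\rho$ by removing the closed set $\{(x,y)\mid x\in F_\rho,\ \phi(x,y)\ge0\}$, so $\Phi$ is l.s.c. The theorems of Michael and Brouwer give a point $x\in\Phi(x)$. Then $x\in F_\rho$ and $0=\phi(x,x)<0$, which is absurd.

Let $x$ and $g$ satisfy (\ref{trunc}). There is $z\in C(x)\cap B(0,\rho)$ with $\langle g,z-x\rangle\le0$. Indeed, take $z=x$ if $\|x\|<\rho$. Otherwise take $z$ from (H4), and use that $g_i$ is normal to $P_i(x)$ at $x_i$. For any $y\in C(x)$ and small $t>0$, the point $(1-t)z+ty$ lies in $C_\rho(x)$. Hence
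\[
0\le(1-t)\langle g,z-x\rangle+t\langle g,y-x\rangle\le t\langle g,y-x\rangle,
\]
which proves (\ref{QVI}).
\end{proof}

\subsection{Existence and Dimension of the Equilibrium Set}
We now prove the main result. The idea behind part (b) is that, on an equilibrium set of small dimension, the weights can be placed continuously on improving coalitions. Theorems \ref{reform} and \ref{solve} rule this out.

\begin{theorem}\label{main}
Suppose (H1)--(H4) hold. Then:
\begin{itemize}
\item[(a)] the game has an equilibrium in $\bar B(0,\rho)$;
\item[(b)] if $k\ge1$ and $|\Sigma(x)|$ is $(k-2)$-connected for every $x\in\cl E$, then $E$ contains a compact set of dimension at least $k$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Apply Theorem \ref{solve} to the constant weight $\bar\lambda=(1/N,\dots,1/N)$, and then use Theorem \ref{reform}(a).

(b) Suppose every compact subset of $E$ has dimension at most $d=k-1$. By Lemma \ref{unif}(b), Proposition \ref{sel} applies on $M=F_\rho\cap\cl E$. Let $H$ be the resulting compact set. For $0<\varepsilon<1$, put
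\[
E_\varepsilon=\{x\mid(x,\lambda)\in\mathcal S\text{ for some }\lambda\in(1-\varepsilon)\Delta+\varepsilon\bar\lambda\}.
\]
This set is compact, and it lies in $E\cap F_\rho$ by Theorem \ref{reform}(a). So there is a continuous map $\mu_\varepsilon:E_\varepsilon\to\Delta$ with graph in $H$. Extend it to a continuous map $F_\rho\to\Delta$, using Tietze's theorem and the projection onto $\Delta$. Theorem \ref{solve} gives a point $x_\varepsilon$ with
\[
\big(x_\varepsilon,\ (1-\varepsilon)\mu_\varepsilon(x_\varepsilon)+\varepsilon\bar\lambda\big)\in\mathcal S .
\]
In particular, $x_\varepsilon\in E_\varepsilon$, and hence $(x_\varepsilon,\mu_\varepsilon(x_\varepsilon))\in H$. Let $(x,\mu)$ be a cluster point of these pairs as $\varepsilon\to0$. Since $H$ and $\mathcal S$ are compact, $(x,\mu)\in H\cap\mathcal S$. But membership in $H$ gives $\mu\in|\Sigma(x)|$, contrary to Theorem \ref{reform}(b).
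\end{proof}

\begin{corollary}\label{dich}
Consider a jointly convex game whose choice sets $X_i$ are the projections of $\mathcal X$. Suppose (H2) and (H4) hold. Then $E\ne\emptyset$. If no $x\in\mathcal X$ has $P_i(x)=\emptyset$ for all $i$, then moreover:
\begin{itemize}
\item[(a)] $E$ contains a continuum;
\item[(b)] $E$ contains a compact set of dimension at least $k\ge1$, provided that $\mathcal X$ projects onto $\prod_{i\in S}X_i$ for every coalition $S$ of at most $k$ players.
\end{itemize}
\end{corollary}
\begin{proof}
Condition (H1) is clear and (H3) holds by Remark \ref{auto}, so Theorem \ref{main} applies. In (b), let $x\in\mathcal X$ and $U=\{i\mid P_i(x)\ne\emptyset\}$, which is non-empty. The complex $\Sigma(x)$ has the same $(k-1)$-skeleton as the full simplex on $U$, so its realization is $(k-2)$-connected. This proves (b). For $k=1$, the proviso always holds, which proves (a).
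\end{proof}

In particular, if such a game has a unique equilibrium, then at that equilibrium no player prefers any strategy in his whole choice set.

\begin{remark}
\begin{itemize}
\item[(i)] Theorem \ref{main}(a) contains \cite[Theorem 3.2]{SV}: use Corollary \ref{dich} with $\rho$ equal to the radius $\rho'$ of that theorem. It also contains \cite[Theorem 3.4]{SV}, in which the preferred sets must be open in $\R^{n_i}$ (see Example \ref{edge}). For this, take $X_i=\R^{n_i}$, let $D$ be the product of the choice sets used there, and let $C=\prod_iK_i$. In that theorem, $C(x)$ meets $\bar B(0,\rho)$, and every $y\in C(x)$ of norm $\rho$ admits $z\in C(x)$ of smaller norm with $z_i\in P_i(y)$ for all $i$. This implies (H4).
\item[(ii)] The coercivity conditions of \cite{SV} require a strict gain for every player at all points outside a ball. The gain condition in (H4) concerns only feasible profiles on one sphere, and it allows $z_i=x_i$ for some players. It is an ordinal analogue of condition $(C_0)$ in \cite{calderon}. The truncation step in Theorem \ref{solve} follows \cite{calderon,SV}. The use of a closed fixed point set in place of a closed graph is due to Cubiotti \cite{cubiotti}.
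\item[(iii)] Corollary \ref{dich}(a) is in the spirit of Browder's theorem on parametrized fixed points \cite{browder}. The bound in Theorem \ref{main}(b) is attained for every $k$ (Remark \ref{sharp}). With several active shared constraints, the actual dimension may be larger; compare \cite{dorsch}.
\end{itemize}
\end{remark}

\subsection{Necessity of the Assumptions}
We first show that openness cannot be removed from Corollary \ref{dich}.

\begin{example}
Two players choose $(a_i,b_i)\in[0,1]^2$ subject to $a_1+a_2\le1$. Let $b_i^*=1$ if $b_i\le\frac12$, and $b_i^*=0$ otherwise. Put $P_i(x)=\emptyset$ if $a_i=1$, and
\[
P_i(x)=\{(a,b)\in[0,1]^2\mid a>a_i\}\cup\{(a_i,b_i^*)\}\qquad\text{if }a_i<1 .
\]
These sets are convex and omit $x_i$. The points with $a>a_i$ are dense in $P_i(x)$ and remain preferred near $x$, so $P_i$ is l.s.c. At each feasible profile, some player has $a_i<1$ and can move to $(a_i,b_i^*)$. There is no equilibrium.
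\end{example}

The next example shows that (H3) cannot be removed. In particular, \cite[Theorem 3.4]{SV} would be false if openness were understood relative to the choice sets.

\begin{example}\label{edge}
Let $h(b)=1$ for $b\le\frac12$, and $h(b)=\frac12-b$ for $b>\frac12$. Define $R:[0,1]^2\rightrightarrows[0,1]^2$ by
\[
R(a,b)=\begin{cases}\{(a',b')\mid a'>a\},&a>0,\\ \{(a',b')\mid a'+h(b)(b'-b)>0\},&a=0 .\end{cases}
\]
The set $R(a,b)$ is convex and relatively open, and it omits $(a,b)$. Its points with $a'>0$ are dense in it, and each of them belongs to $R(\tilde a,\tilde b)$ for all $(\tilde a,\tilde b)$ near $(a,b)$. At the jump of $h$, this holds because $h(\tilde b)\to0$ as $\tilde b\downarrow\frac12$. Hence $R$ is l.s.c.

Now $R(0,b)$ contains $(0,1)$ if $b\le\frac12$, and it contains $(0,0)$ otherwise. So a single player with choice set $[0,1]^2$, preference $R$ and constant constraint set $\{0\}\times[0,1]$ has no equilibrium.
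\end{example}

For product constraints on compact sets, no qualification is needed if the preferences have open graphs and the constraint maps are continuous \cite{shafer}. For a moving shared constraint, these stronger hypotheses do not suffice.

\begin{example}\label{moving}
Players $i=1,2$ choose $(a_i,m_i)\in[0,1]^2$, and player 3 chooses $s\in[0,1]$. On $D=X=[0,1]^5$, let
\[
C(x)=\Big\{\big((a_1',sq_1),(a_2',sq_2),s'\big)\ \Big|\ a_i',q_i\ge0,\ \sum_{i=1}^2(a_i'+q_i)\le1,\ s'\in[0,1]\Big\}.
\]
This map is continuous with non-empty compact convex values. Put $e(s,m)=m/s$ for $s>0$ and $e(0,m)=0$. Define
\[
u(s,a,m)=a+\tfrac32\min\{a,e(s,m)\},\qquad
v(s,a,m)=\begin{cases}u(s,a,m),&s>0,\\ \frac52a,&s=0 .\end{cases}
\]
With $\zeta(x)=|a_1+a_2-\frac12|$, let
\begin{align*}
P_i(x)&=\{(a,m)\in X_i\mid u(s,a,m)>v(s,a_i,m_i)\}\qquad(i=1,2),\\
P_3(x)&=\{s'\in[0,1]\mid|s'-\zeta(x)|<|s-\zeta(x)|\}.
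\end{align*}
The function $u$ is l.s.c. and concave in $(a,m)$, the function $v$ is upper semi-continuous, and $u\le v$. So each preference map has open graph in $X\times X_i$ and convex values which omit $x_i$.

Suppose $x$ is an equilibrium. Then $s=\zeta(x)$. If $s>0$, player $i\in\{1,2\}$ maximizes $u$ subject to $a+m/s\le w_i$, where $w_i=1-a_j-m_j/s$ and $j=3-i$. The only maximizer has $a=m/s=w_i/2$. It follows that $a_1+a_2=\frac12$, so $\zeta(x)=0$, a contradiction. If $s=0$, then $m_1=m_2=0$ and $a_1+a_2=\frac12$. A player with $a_i\le\frac14$ can move to $(a_i+\frac12,0)$, and he prefers this because $a_i+\frac12>\frac52a_i$. Hence there is no equilibrium.
\end{example}

Finally, the strategies in Corollary \ref{dich} must be finite-dimensional, even when $\mathcal X$ is compact and the preferences have open graphs.

\begin{example}
Modify Example \ref{moving} as follows. Let $m_i=(m_{ik})_{k\ge1}$ be a non-negative element of $\ell^2$, and put $c(m)=\sum_k2^km_k$. Let $\mathcal X$ consist of the profiles with $a_i\ge0$, $s\in[0,1]$ and $\sum_{i=1}^2(a_i+c(m_i))\le1$. This set is convex and norm compact. Let the $X_i$ be its projections. Take a continuous function $\chi:\R\to[0,1]$ which vanishes outside $(1,8)$ and equals $1$ exactly on $[2,4]$. Define the preferences as before, with
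\[
e(s,m)=\sum_k\chi(2^ks)\,2^km_k,\qquad\zeta(x)=|a_1+a_2-\tfrac12|+\|m_1\|+\|m_2\|\in[0,1].
\]
The sum defining $e$ is locally finite for $s>0$ and vanishes for $s=0$. So the preference maps again have open graphs in $\mathcal X\times X_i$ and convex values which omit $x_i$.

At an equilibrium, $s=\zeta(x)$, and the case $s=0$ is excluded as before. If $s>0$, some $k\ge1$ has $2^ks\in[2,4]$. Optimality then forces $a_i=e(s,m_i)=c(m_i)$ for $i=1,2$, and $a_1+a_2=\frac12$. Hence $m_{ik}>0$ only if $2^{-k}\le s/2$. This gives $\zeta(x)\le\frac s2(c(m_1)+c(m_2))=s/4$, a contradiction.
\end{example}

\section{Jointly Convex GNEP with Infinitely Many Players}
In this section, $\Lambda$ is an arbitrary non-empty set. The set $\mathcal X\subseteq\prod_{i\in\Lambda}\R^{n_i}$ is non-empty, convex and compact in the product topology. The choice sets $X_i$ are its projections, $F=\mathcal X$, and $K_i$ is given by (\ref{joint}).

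\begin{theorem}\label{count}
If $\Lambda$ is at most countable, every such game satisfying (H2) has an equilibrium. For every uncountable $\Lambda$, some such game satisfying (H2) has none.
\end{theorem}
\begin{proof}
The finite case follows from Corollary \ref{dich}, so let $\Lambda=\{1,2,\dots\}$. Choose $y^k\in\mathcal X$ with $y^k_k\in\ri X_k$, and put $o=\sum_k2^{-k}y^k$. Then $o\in\mathcal X$, and $o_i\in\ri X_i$ for all $i$. Let $T_i(x)$ be the operator (\ref{T}) for $P_i$ with $M=\mathcal X$, $Y=Z=X_i$, the point $o_i$, $\eta=1$ and $t=2^{-i}$. Its range lies in a compact ball $B_i$.

The Kakutani-Fan-Glicksberg theorem \cite{glicksberg} states that a closed map with non-empty convex values from a non-empty compact convex subset of a Hausdorff locally convex space to itself has a fixed point. For each $m$, apply it on $\mathcal X\times\prod_{i\le m}B_i$ to
\[
(x,g)\mapsto\Big(\operatorname*{argmin}_{y\in\mathcal X}\sum_{i\le m}\langle g_i,y_i\rangle\Big)\times\prod_{i\le m}T_i(x).
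\]
We obtain $x^m\in\mathcal X$ and $g_i^m\in T_i(x^m)$ such that $\sum_{i\le m}\langle g_i^m,y_i-x_i^m\rangle\ge0$ for all $y\in\mathcal X$. By Proposition \ref{op}(b), the terms with $i>l$ contribute at most $2^{-l}$. Along a diagonal subsequence, $x^m\to x$ and $g_i^m\to g_i\in T_i(x)$ for every $i$. Hence
\begin{equation}\label{tail}
\sum_{j\le l}\langle g_j,y_j-x_j\rangle\ge-2^{-l}\qquad\text{for all }y\in\mathcal X\text{ and }l\ge1 .
\end{equation}
Suppose $z\in P_i(x)\cap K_i(x)$. Taking $y=(x_{-i},z)$ in (\ref{tail}) and letting $l\to\infty$, we get $\langle g_i,z-x_i\rangle\ge0$. Parts (b) and (c) of Proposition \ref{op} now give
\[
\sum_{j\le i}\langle g_j,o_j-x_j\rangle\le\sum_{j<i}2^{-j}-1=-2^{1-i},
\]
which contradicts (\ref{tail}). Thus $x$ is an equilibrium.

For uncountable $\Lambda$, let $x_i=(a_i,b_i)\in[0,1]^2$ and $\mathcal X=\{x\mid\sum_ia_i\le1\}$. Let $P_i(x)=R(x_i)$, with $R$ from Example \ref{edge}. At each $x\in\mathcal X$, some player has $a_i=0$. He can move freely in $\{0\}\times[0,1]$, which contains a strategy that he prefers.
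\end{proof}

Under stronger assumptions on the preferences, the number of players is unrestricted.

\begin{theorem}\label{arb}
Let $\Lambda$ be arbitrary. Suppose (H2) holds and, for every $i\in\Lambda$:
\begin{itemize}
\item[(a)] the lower section $\{x\in\mathcal X\mid z\in P_i(x)\}$ is open in $\mathcal X$ for each $z\in X_i$;
\item[(b)] $P_i$ depends on only countably many coordinates.
\end{itemize}
Then the game has an equilibrium. In particular, an equilibrium exists if each player has a continuous utility function on $\prod_jX_j$ which is quasi-concave in his own strategy.
\end{theorem}
\begin{proof}
For $J\subseteq\Lambda$, let $\mathcal X_J$ be the projection of $\mathcal X$ on the coordinates in $J$. Call $J$ self-contained if $P_i(x)$ depends only on $x_J$ for every $i\in J$. Unions of self-contained sets are self-contained. By iterating (b), we see that each player belongs to a countable self-contained set.

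Consider the pairs $(J,a)$ such that $J$ is self-contained, $a\in\mathcal X_J$, and no $i\in J$ has $z\in P_i(a)$ with $(a_{-i},z)\in\mathcal X_J$. The empty pair qualifies. Order the pairs by extension. The union $(J,a)$ of a chain is again such a pair: compactness gives $a\in\mathcal X_J$, and a deviation feasible in $\mathcal X_J$ projects to one feasible in $\mathcal X_{J'}$ whenever $i\in J'\subseteq J$. By Zorn's lemma, there is a maximal pair $(J,a)$.

Suppose $J\ne\Lambda$. Choose a non-empty countable $I\subseteq\Lambda\setminus J$ such that $J\cup I$ is self-contained. The set $\mathcal Y=\{b\mid(a,b)\in\mathcal X_{J\cup I}\}$ is non-empty, compact and convex. Let $Y_i$, $i\in I$, be its projections. Since $\mathcal X\to\mathcal X_{J\cup I}$ is a quotient map, the maps $b\mapsto P_i(a,b)\cap Y_i$ have open lower sections. Hence they are l.s.c. and satisfy (H2) on $\mathcal Y$. Theorem \ref{count} gives an equilibrium $b$ of this game. Then $(J\cup I,(a,b))$ is a larger pair, a contradiction. So $J=\Lambda$, and $a$ is an equilibrium.

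For utility functions as in the statement, (H2) and (a) are immediate. By the Stone-Weierstrass theorem, each utility is a uniform limit of functions of finitely many coordinates, which gives (b).
\end{proof}

We do not know whether assumption (b) can be removed from Theorem \ref{arb}.

\section{Applications}
We apply Theorem \ref{main} to $N$ agents who draw on one common resource, such as an emission cap or the capacity of a channel. Agent $i$ chooses a plan $x_i$ in a non-empty compact convex set $X_i\subseteq\R^{n_i}$. This set may have empty interior, as a simplex of lotteries does. The plan uses $c_i(x_i)$ units of the resource, where $c_i:X_i\to\R$ is continuous and convex with minimum $0$. For a supply $w>0$, the shared constraint set is
\[
\mathcal X=\Big\{x\in X\ \Big|\ \sum_{i\in\Lambda}c_i(x_i)\le w\Big\}.
\]
We call agent $i$ \emph{unsatiated} at $x$ if $P_i(x)\ne\emptyset$.

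\begin{theorem}\label{res}
Suppose (H2) holds and at least $r\ge1$ agents are unsatiated at each $x\in\mathcal X$. Then the equilibrium set contains a compact set of dimension at least $r-1$.
\end{theorem}
\begin{proof}
Choose $x^0\in X$ with $c_i(x_i^0)=0$ for all $i$. The points of $\ri X$ near $x^0$ belong to $\mathcal X$, so (H3) holds. Conditions (H1) and (H4) are clear. Theorem \ref{main}(a) settles the case $r=1$. For $r\ge2$, by Theorem \ref{main}(b) it suffices to show that $|\Sigma(x)|$ is $(r-3)$-connected for every $x\in\mathcal X$.

Let $U$ be the set of agents unsatiated at $x$. Every member of $\Sigma(x)$ is a subset of $U$. For $i\in U$, the set $Q_i(x)$ has points arbitrarily close to $x_i$. Assigning the plans $x_j^0$ to the agents outside $S$, we obtain
\begin{equation}\label{slack}
S\subseteq U\quad\text{and}\quad\sum_{i\in S}c_i(x_i)<w\qquad\Longrightarrow\qquad S\in\Sigma(x).
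\end{equation}
If $U\in\Sigma(x)$, then $|\Sigma(x)|$ is a simplex and we are done. Otherwise, put $V=\{i\in U\mid c_i(x_i)>0\}$. By (\ref{slack}), we have $\sum_{i\in V}c_i(x_i)=w$, and $\Sigma(x)$ contains every subset of $U$ which does not contain $V$.

We claim that $V\notin\Sigma(x)$. Suppose $y\in\mathcal X$ has $y_i\in Q_i(x)$ for all $i\in V$. Move $y$ slightly towards $x^0$. By Proposition \ref{aug}(a) and convexity, we may thus assume $\sum_{i\in V}c_i(y_i)<w$. Each agent $i\in U\setminus V$ has plans in $Q_i(x)$ which use arbitrarily little of the resource, and the agents outside $U$ can be given the plans $x_j^0$. Hence $U\in\Sigma(x)$, a contradiction.

Therefore $\Sigma(x)=\{S\subseteq U\mid V\not\subseteq S\}$. If $V\ne U$, its realization is a cone with apex at any vertex in $U\setminus V$, so it is contractible. If $V=U$, the realization is a sphere of dimension $|U|-2\ge r-2$. In both cases it is $(r-3)$-connected.
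\end{proof}

\begin{remark}\label{sharp}
The bound is attained for all $1\le r\le N$. Let $X_i=[0,2]$, $c_i(x_i)=x_i$ and $w=1$. Suppose the first $r$ agents maximize $x_i$ and the others minimize it. The equilibria are the profiles with $x_1+\dots+x_r=1$ and $x_i=0$ for $i>r$, which form a simplex of dimension $r-1$. Hence neither Theorem \ref{res} nor Theorem \ref{main}(b) holds with a larger dimension in its conclusion.
\end{remark}

\end{document}
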